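\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{dsfont}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Simultaneous confidence bands for quantiles of heterogeneous data, with optimal calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For heterogeneous data that come in identically distributed groups, Einmahl and He proved a studentized central limit theorem at one fixed quantile level. We extend it to all levels in an interval simultaneously, with a finite-sample error bound. A multiplier scheme then gives asymptotically correct confidence bands that retain the variance reduction due to heterogeneity. If the number of observations below each target quantile has variance at least $v$, the scheme estimates the law of the maximal studentized deviation with error of order $(\log^3 n/v)^{1/2}+v^{-1/4}$. We show that this rate is minimax for every fixed group size. In particular, uniformly consistent calibration is possible if and only if $v/\log^3 n\to\infty$.
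\end{abstract}

\section{Introduction}

A quantile function is usually inspected at many levels, and this calls for confidence statements that hold at all of them together. For independent and identically distributed (i.i.d.) data such bands are classical; see \cite{SW1986}. Here the observations are independent but heterogeneous,
\[
X_i\sim F_i,\qquad 1\le i\le n,
\]
where the $F_i$ may change with $n$. The target is the left-continuous quantile function $\bar Q_n$ of the average distribution $\bar F_n=n^{-1}\sum_iF_i$. Heterogeneity lowers the variance of the empirical distribution function (\citealp{S1973}; \citealp[Chapter~25]{SW1986}), so bands designed for i.i.d.\ data can be far too wide.

\cite{EH2026} showed how to estimate the lower variance when the data are grouped. We work in their model.

\begin{assumption}\label{ass:groups}
The function $\bar F_n$ is continuous. The indices $1,\dots,n$ are divided into known groups $\mathcal I_1,\dots,\mathcal I_g$ of sizes $m_j\ge2$, and $F_i$ depends on $i$ only through its group.
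\end{assumption}

Their main theorem says that the studentized empirical distribution function at $\bar Q_n(\tau)$ is asymptotically standard normal, for a fixed level $\tau$. It gives no rate and no joint statement across levels. The resulting interval is of the type introduced for surveys by \cite{W1952}, with groups as strata; see also \cite{ShaoWu1992}. Quantile bands can be obtained by inverting bootstrap bands for a distribution function, as in \cite{CFMW2020}. The usual justification is a functional limit theorem with nondegenerate variance. Under strong heterogeneity no such limit exists, since the studentized process can consist of almost $n$ nearly independent pieces.

We prove three theorems. The first is a Gaussian approximation that holds simultaneously over an interval of levels, with an explicit error bound. For a single level it recovers the theorem of Einmahl and He under their own condition. The second provides a data-driven critical value, and hence an asymptotically correct band. The third shows that, in the worst case, no method estimates the law of the maximal deviation at a better rate. Both terms in the rate are needed, and larger groups of fixed size improve neither.

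Several earlier ideas are used. Calibrating a band without a limit law follows \cite{CCK2014}. Our Gaussian approximation rests on the high-dimensional central limit theorem of \cite{CCKK2026}. Related bootstrap bounds for high-dimensional means are given by \cite{LM2026} and \cite{CC2026}, and the unconditional law of a bootstrap statistic was exploited by \cite{DZ2020}. Our multipliers are a continuous variant of the half-samples of \cite{M1969}. Lower bounds from priors with matching moments appear in \cite{LNS1999}. The main work here is a lossless passage from the unconditional to the conditional multiplier law, the treatment of the estimated end points, and the two constructions behind the lower bound.

Section~\ref{sec:main} states the results and Section~\ref{sec:ex} illustrates them. All proofs are in Section~\ref{sec:proofs}.

\section{Main Results}\label{sec:main}

Throughout, $C$ denotes an absolute constant whose value may vary. Let $\widehat F$ and $\widehat Q$ be the empirical distribution and quantile functions of the pooled data, with $\widehat Q(u)=-\infty$ for $u\le0$ and $\widehat Q(u)=\infty$ for $u>1$. The variance of $n^{1/2}\widehat F(\bar Q_n(\tau))$ is
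\[
V_n(\tau)=n^{-1}\sum_{i=1}^nF_i(\bar Q_n(\tau))\{1-F_i(\bar Q_n(\tau))\}\le\tau(1-\tau).
\]
With $N_j(x)=\sum_{i\in\mathcal I_j}\one\{X_i\le x\}$, the estimator of \cite{EH2026} is
\[
\widehat V(\tau)=n^{-1}D(\widehat Q(\tau)),\qquad
D(x)=\sum_{j=1}^g\frac{N_j(x)\{m_j-N_j(x)\}}{m_j-1},
\]
and their statistic is
\[
T(\tau)=\frac{n^{1/2}\{\widehat F(\bar Q_n(\tau))-\tau\}}{\widehat V(\tau)^{1/2}}.
\]
A ratio with zero denominator is read as zero.

Let $0<a\le b<1$, where $a$ and $b$ may depend on $n$. Put
\[
v_n=\min_{a\le\tau\le b}nV_n(\tau),\qquad \Lambda_n=\int_a^b\frac{d\tau}{V_n(\tau)},
\]
and suppose that $v_n>0$. Informally, $1+\Lambda_n$ bounds the number of nearly independent pieces of $T$ on $[a,b]$. Our bounds are expressed through
\[
L_n=\log\{3+v_n(1+\Lambda_n)\},\qquad \delta_n=(L_n^3/v_n)^{1/2}.
\]
Since $v_n\le n/4$ and $v_n\Lambda_n\le n$, we always have $L_n\le\log(3n)$. The following condition is equivalent to $\delta_n\to0$. It is needed only for limit statements.

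\begin{assumption}\label{ass:var}
$v_n/\log^3(2+\Lambda_n)\to\infty$ as $n\to\infty$.
\end{assumption}

For $a=b=\tau$ this is exactly the condition $nV_n(\tau)\to\infty$ of \cite{EH2026}. For any interval it holds when $v_n/\log^3n\to\infty$. We first record that $\widehat V$ is ratio consistent uniformly in the level.

\begin{proposition}\label{prop:var}
Under Assumption~\ref{ass:groups},
\[
P\Bigl(\sup_{a\le\tau\le b}\bigl|\widehat V(\tau)/V_n(\tau)-1\bigr|>C(L_n/v_n)^{1/2}\Bigr)\le C\delta_n^2 .
\]
\end{proposition}

One step in the proof of Proposition~1 of \cite{EH2026} uses $n^{1/2}V_n(\tau)\to\infty$. The bound above confirms their statement under the weaker condition that they impose.

Let $B_1,\dots,B_n$ be independent Brownian bridges, and define the unit-variance Gaussian process
\[
\mathbb G_n(\tau)=\{nV_n(\tau)\}^{-1/2}\sum_{i=1}^nB_i\bigl(F_i(\bar Q_n(\tau))\bigr).
\]

\begin{theorem}\label{thm:gauss}
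Under Assumption~\ref{ass:groups}, for all $-\infty\le s\le t\le\infty$,
\[
\Bigl|P\bigl(s\le T\le t\text{ on }[a,b]\bigr)-P\bigl(s\le \mathbb G_n\le t\text{ on }[a,b]\bigr)\Bigr|\le C\delta_n .
\]
\end{theorem}

Taking $a=b$ and $s=-\infty$ gives Theorem~1 of \cite{EH2026}, now with a rate and with a level that may vary with $n$. We do not claim that the logarithmic factor is needed in this special case.

A band requires the distribution function
\[
H_n(t)=P(M\le t),\qquad M=\sup_{a\le\tau\le b}|T(\tau)|,
\]
which depends on the unknown $F_i$. We estimate it with random weights drawn independently of the data. Order each group uniformly at random, and pair the first index with the second, the third with the fourth, and so on. Give each pair $p=(p',p'')$ an independent multiplier $\xi_p$, uniform on $[-\sqrt3,\sqrt3]$. For a pair in group $j$ set
\[
w_{p'}=\omega_p\xi_p,\qquad w_{p''}=-\omega_p\xi_p,\qquad
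\omega_p^2=\frac{m_j}{2\lfloor m_j/2\rfloor}\le\frac32 .
\]
An unpaired index receives weight zero. Define
\[
M^*=\sup_{a\le\tau\le b}\frac{\bigl|\sum_{i}w_i\one\{X_i\le\widehat Q(\tau)\}\bigr|}{\{n\widehat V(\tau)\}^{1/2}} .
\]
Given the data, the sum in the numerator has variance exactly $n\widehat V(\tau)$. Let $\widehat H$ be the conditional distribution function of $M^*$ and $\widehat c(\alpha)$ its $(1-\alpha)$-quantile. With $\widehat h(\tau)=\widehat c(\alpha)\{\widehat V(\tau)/n\}^{1/2}$, the band is
\[
\mathcal B_\alpha(\tau)=\bigl[\widehat Q(\tau-\widehat h(\tau)),\ \widehat Q(\tau+\widehat h(\tau))\bigr),\qquad a\le\tau\le b .
\]
It involves no density estimate and no tuning parameter. Write $d_K(H,H')=\sup_t|H(t)-H'(t)|$.

\begin{theorem}\label{thm:band}
Under Assumption~\ref{ass:groups},
\begin{equation}\label{eq:risk}
E\,d_K(\widehat H,H_n)\le C\bigl(\delta_n+v_n^{-1/4}\bigr),
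\end{equation}
and, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:cover}
\Bigl|P\bigl(\bar Q_n(\tau)\in\mathcal B_\alpha(\tau)\text{ for all }\tau\in[a,b]\bigr)-(1-\alpha)\Bigr|
\le C\bigl\{\delta_n+(L_n/v_n)^{1/4}\bigr\}.
\end{equation}
If Assumption~\ref{ass:var} also holds, both bounds tend to zero, and $\widehat c(\alpha)=O_P(\log^{1/2}(2+\Lambda_n))$ for fixed $\alpha$.
\end{theorem}

We turn to optimality. Exact coverage by itself can be achieved by tossing a coin and ignoring the data, so the lower bound is stated for the estimation of $H_n$ and of its quantiles. Fix a partition into groups of common size $m$. Let $\mathcal P_n(v)$ be the class of all models that satisfy Assumption~\ref{ass:groups} with this partition and have $v_n\ge v$. Put
\[
\rho_n(v)=\min\bigl\{1,\ (\log^3n/v)^{1/2}+v^{-1/4}\bigr\}.
\]

\begin{theorem}\label{thm:minimax}
Fix $m\ge2$ and $0<a<b<1$. There is $c=c(m,a,b)>0$ such that, for all large multiples $n$ of $m$ and all $1\le v\le cn$,
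\[
c\,\rho_n(v)\le\inf_{\widetilde H}\sup_{\mathcal P_n(v)}E\,d_K(\widetilde H,H_n)
\le\sup_{\mathcal P_n(v)}E\,d_K(\widehat H,H_n)\le C\rho_n(v).
\]
If $v=o(\log^3n)$, then for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:crit}
\liminf_{n\to\infty}\ \inf_{\widetilde c}\sup_{\mathcal P_n(v)}E\bigl|H_n(\widetilde c)-(1-\alpha)\bigr|\ge\alpha(1-\alpha).
\end{equation}
The infima run over all, possibly randomized, estimators $\widetilde H$ and critical values $\widetilde c$.
\end{theorem}

Thus $H_n$ can be estimated consistently, uniformly over $\mathcal P_n(v)$, if and only if $v/\log^3n\to\infty$. In particular, the exponent $3$ in Assumption~\ref{ass:var} cannot be lowered. The two terms of $\rho_n(v)$ meet at $v=\log^6n$ and have different causes. The first arises because groups of size $m$ reveal only $m$ moments of the distribution of the group probabilities, whereas $M$ also depends on their extremes. The second arises because the end points $\bar Q_n(a)$ and $\bar Q_n(b)$ are unknown.

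\section{Examples}\label{sec:ex}

We evaluate the conditions analytically in three settings.

\begin{enumerate}
\item[I] \emph{Moderate heterogeneity.} Suppose that $V_n$ is bounded away from zero on $[a,b]$. Then $\Lambda_n$ is bounded and $\widehat c(\alpha)=O_P(1)$. On the scale of levels, the band is wider than the pointwise intervals by a factor that is bounded in probability. The covariance of $\mathbb G_n$ need not converge.

\item[II] \emph{Levels far in the tails.} Suppose that $V_n(\tau)/\{\tau(1-\tau)\}$ is bounded away from zero, as it is for i.i.d.\ data, and take $a=1-b=a_n\to0$. Then $v_n\asymp na_n$ and $\Lambda_n\asymp\log(1/a_n)$. The band is asymptotically correct as soon as $na_n/(\log\log n)^3\to\infty$.

\item[III] \emph{Strong heterogeneity.} Let the groups have fixed size $m$, and let group $j$ be uniform on $(j,j+s_n)$, where $s_n\to\infty$ and $s_n=o(n)$. For fixed $a<b$, a Riemann sum gives $nV_n(\tau)=ms_n/6+O(1)$ on $[a,b]$. Hence $\Lambda_n\asymp n/s_n$, and the band is asymptotically correct when $s_n/\log^3n\to\infty$. Its half-width $\widehat h$ is uniformly $O_P(\{s_n\log(n/s_n)\}^{1/2}/n)=o_P(n^{-1/2})$. The simultaneous band is therefore narrower, in order of magnitude, than even the pointwise i.i.d.\ interval.
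\end{enumerate}

\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|_\infty$ for the maximum norm of a vector. Besides textbook inequalities we use three results.

\begin{enumerate}
\item[(A)] \citep[Theorem~1, in its dimension-based form]{CCKK2026}. Let $W$ be a sum of independent centered random vectors with values in $[-\beta,\beta]^d$, and let each coordinate of $W$ have variance one. Let $Z$ be centered Gaussian with the same, possibly singular, covariance matrix. Then, for every rectangle $A$,
\[
|P(W\in A)-P(Z\in A)|\le C\beta\log^{3/2}(ed).
\]
\item[(B)] (Nazarov's inequality; \citealp{CCK2017}). For such a $Z$, moving each face of a rectangle $A$ by at most $h$ changes $P(Z\in A)$ by at most $Ch\log^{1/2}(ed)$.
\item[(C)] \citep[Theorems~2 and~4]{BBLM2005}. Let $f$ be a bounded function of independent variables, and let $f'_p$ be its value when the $p$th variable is replaced by an independent copy. Suppose that $f-f_p'\le\Delta_p$, where the $\Delta_p\ge0$ are functions of the original variables. Then, for $q\ge2$,
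\[
\|f-Ef\|_q\le Cq^{1/2}\Bigl\|\Bigl(\sum_p\Delta_p^2\Bigr)^{1/2}\Bigr\|_q+Cq\,\bigl\|\max_p\Delta_p\bigr\|_q .
\]
\end{enumerate}
We also use repeatedly that
\begin{equation}\label{eq:max}
\bigl\|\max_{k\le d}|U_k|\bigr\|_q\le d^{1/q}\max_{k\le d}\|U_k\|_q .
\end{equation}

Define
\begin{gather*}
S(x)=\sum_i\bigl(\one\{X_i\le x\}-F_i(x)\bigr),\qquad
S^*(x)=\sum_iw_i\one\{X_i\le x\},\\
G(x)=\sum_iB_i(F_i(x)),\qquad \sigma^2(x)=\sum_iF_i(x)\{1-F_i(x)\},\\
D^*(x)=\sum_p\omega_p^2\bigl(\one\{X_{p'}\le x\}-\one\{X_{p''}\le x\}\bigr)^2 .
\end{gather*}
Given the data and the pairing, $S^*(x)$ has variance $D^*(x)$. A random pair in group $j$ is separated by $x$ with probability $2N_j(m_j-N_j)/\{m_j(m_j-1)\}$, so $D$ is the average of $D^*$ over all pairings.

Replacing each $X_i$ by $\bar F_n(X_i)$ almost surely leaves $\widehat V$, $T$ and $M^*$ unchanged. Until the proof of Theorem~\ref{thm:minimax} we therefore assume that $\bar F_n(x)=x$ on $[0,1]$. Then $\sigma^2=nV_n$, and $V_n$ is $1$-Lipschitz. We drop the index $n$ from $V_n,v_n,\Lambda_n,L_n,\delta_n$ and put $\epsilon=L/v^{1/2}$, so that $\delta=\epsilon L^{1/2}$. We may assume that $\delta$ is below a small absolute constant, since otherwise the finite-sample bounds are trivial. Then $v$ is large, $L\ge2$, and $e^{-L}\le1/v\le\delta^2$.

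The first lemma bounds the values and the oscillations of these processes. It does not use that $\delta$ is small.

\begin{lemma}\label{lem:osc}
Let $U$ be any of $S$, $S^*$, $G$, $D-\sigma^2$, $D^*-\sigma^2$. For $q\ge2$ and $0\le x\le y\le1$,
\[
\|U(x)\|_q\le C\{q^{1/2}\sigma(x)+q\},\qquad
\Bigl\|\sup_{x\le z\le y}|U(z)-U(x)|\Bigr\|_q\le C\bigl[\{qn(y-x)\}^{1/2}+q\bigr].
\]
\end{lemma}

\begin{proof}
Consider first $U(z)=\sum_ic_i(\one\{\zeta_i\le z\}-P(\zeta_i\le z))$, with constants $|c_i|\le3$ and independent $\zeta_i$ such that $\sum_iP(x<\zeta_i\le y)\le n(y-x)$. Symmetrize with independent signs $\varepsilon_i$, and apply Doob's inequality conditionally on the $\zeta_i$, taken in increasing order. This bounds the norm of the supremum by $4\|\sum_i\varepsilon_ic_i\one\{x<\zeta_i\le y\}\|_q$. The moment form of Bernstein's inequality now gives the second bound.

The process $S$ is of this form. So is $S^*$ given the weights, because they sum to zero in each group. For both, the first bound is Bernstein's inequality.

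Given the pairing, $D^*(x)$ is a sum of independent terms in $[0,3/2]$, with mean $\sigma^2(x)$ and hence variance at most $3\sigma^2(x)/2$. Moreover,
\[
D^*(x)=\sum_p\omega_p^2\one\{X_{p'}\wedge X_{p''}\le x\}-\sum_p\omega_p^2\one\{X_{p'}\vee X_{p''}\le x\},
\]
so $D^*-\sigma^2$ is a difference of two processes of the form above. Both bounds follow for each pairing, and by Minkowski's inequality for $D-\sigma^2$.

Finally, $E\{G(z)-G(z')\}^2\le n|z-z'|$. Sudakov--Fernique comparison with Brownian motion and Gaussian concentration give the claim for $G$.
\end{proof}

Next we discretize. Let $I=[a-V(a)/2,\,b+V(b)/2]\subset(0,1)$. By the Lipschitz property, $I$ contains $[x-V(x)/2,\,x+V(x)/2]$ for $x\in\{a,b\}$. Also $\sigma^2\ge v/2$ on $I$ and $\int_Idx/V(x)\le\Lambda+2$. Choose a grid $\mathcal X\subset I$ that contains $a$, $b$ and the end points of $I$, such that $\int dx/V(x)\le1/v$ between neighbors and
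\[
|\mathcal X|\le v(\Lambda+2)+4\le2e^L .
\]
Let $x^-$ be the largest grid point not exceeding $x$, and put $\mathcal X_0=\mathcal X\cap[a,b]$.

\begin{lemma}\label{lem:grid}
There is an event $\mathcal E$ with $P(\mathcal E^c)\le Ce^{-L}$ on which each process $U$ of Lemma~\ref{lem:osc} satisfies
\[
\sup_{x\in I}\frac{|U(x)|}{\sigma(x)}\le CL^{1/2},\qquad
\sup_{x\in I}\Bigl|\frac{U(x)}{\sigma(x)}-\frac{U(x^-)}{\sigma(x^-)}\Bigr|\le C\epsilon .
\]
\end{lemma}

\begin{proof}
Since $V$ is $1$-Lipschitz, $|\log V(x)-\log V(x^-)|\le1/v$. Hence $|\sigma(x^-)/\sigma(x)-1|\le1/v$, and the grid cell starting at $x^-$ has length at most $2\sigma^2(x^-)/(nv)$. By Lemma~\ref{lem:osc} with $q=L$ and \eqref{eq:max},
\[
\Bigl\|\max_{x\in\mathcal X}\frac{|U(x)|}{\sigma(x)}\Bigr\|_L\le CL^{1/2},\qquad
\Bigl\|\sup_{x\in I}\frac{|U(x)-U(x^-)|}{\sigma(x^-)}\Bigr\|_L\le C\frac{L^{1/2}+L}{v^{1/2}} .
\]
A variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. The lemma follows.
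\end{proof}

The third lemma is the key to Theorem~\ref{thm:band}. Result (A) controls the multiplier law only on average over the data. We show that the conditional law is just as accurate. Its fluctuation is bounded by a small multiple of the conditional probability of a thin shell, and that probability is in turn bounded through the fluctuation.

\begin{lemma}\label{lem:mult}
Let $Y_p$ be finitely many independent random vectors in $[-\beta,\beta]^d$ with $\sum_pEY_{pk}^2=1$ for every $k$. Let the $\xi_p$ be uniform on $[-\sqrt3,\sqrt3]$, independent of each other and of the $Y_p$. Let $\Gamma^*$ be the distribution function of $|\sum_p\xi_pY_p|_\infty$ given the $Y_p$, and $\Gamma$ that of $|Z|_\infty$, where $Z\sim\mathcal N(0,\sum_pEY_pY_p^\top)$. If $L\ge2$, $d\le2e^L$ and $\beta\ge e^{-L}$, then
\[
\|d_K(\Gamma^*,\Gamma)\|_L\le C\beta L^{3/2}.
\]
\end{lemma}

\begin{proof}
Put $W=\sum_p\xi_pY_p$, $h=A\beta L$ and $\gamma=hL^{1/2}\ge e^{-L}$. The constant $A\ge1$ is chosen below, and until then $C$ does not depend on it. Let $\varphi_t$ equal one on $(-\infty,t]$, vanish on $[t+h,\infty)$, and be linear in between. With $E_\xi$ and $P_\xi$ referring to the multipliers only, set
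\[
\Psi_t=E_\xi\varphi_t(|W|_\infty),\qquad \Pi_t=P_\xi(t<|W|_\infty<t+h),\qquad
\Theta=\sup_t\|\Psi_t-E\Psi_t\|_L\le1 .
\]
Then $\Psi_{t-h}\le\Gamma^*(t)\le\Psi_t$ and $\Pi_t\le\Psi_{t+h}-\Psi_{t-h}$. By (A), applied to the vectors $\xi_pY_p$, and by (B),
\begin{equation}\label{eq:shell}
|E\Psi_t-\Gamma(t)|\le C\gamma,\qquad \|\Pi_t\|_L\le C\gamma+2\Theta .
\end{equation}

Fix $t$. Let $\Psi_t^{(p)}$ be the value of $\Psi_t$ when $Y_p$ is replaced by zero, and put $\Delta_p=\Psi_t^{(p)}-\Psi_t$. Given the $Y$'s, the law of $W-\xi_pY_p$ is symmetric and log-concave. The probability that it gives to a translate of a centered cube is thus an even log-concave function of the translation, and is largest at zero \citep[cf.][]{A1955}. Since $\varphi_t(|\cdot|_\infty)$ is a mixture of indicators of centered cubes, $\Psi_t\le\Psi_t^{(p)}$ whatever the value of $Y_p$. Consequently $\Delta_p\ge0$, and (C) applies to $f=-\Psi_t$ with these $\Delta_p$.

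For a Lipschitz function $\chi$ on $\mathbb R$, Fubini's theorem gives
\[
E\chi(\xi_p)-\chi(0)=E\,\kappa(\xi_p)\chi'(\xi_p),\qquad \kappa(z)=\operatorname{sign}(z)(\sqrt3-|z|).
\]
The variables $\kappa(\xi_p)$ are independent, symmetric and bounded by $\sqrt3$. Apply the identity to $\varphi_t(|W|_\infty)$, which is piecewise affine in the multipliers. If $k^*$ is the first index that maximizes $|W_k|$, we get
\begin{equation}\label{eq:delta}
\Delta_p=h^{-1}E_\xi\bigl[\one\{t<|W|_\infty<t+h\}\operatorname{sign}(W_{k^*})\,\kappa(\xi_p)Y_{pk^*}\bigr].
\end{equation}
In particular $\max_p\Delta_p\le\sqrt3\,\beta\Pi_t/h$. Put $\Delta=(\sum_p\Delta_p^2)^{1/2}$, multiply \eqref{eq:delta} by $\Delta_p$, and sum over $p$. The $\Delta_p$ do not depend on the multipliers, so the inequalities of H\"older and Hoeffding and \eqref{eq:max} yield
\begin{align*}
\Delta^2&\le h^{-1}E_\xi\Bigl[\one\{t<|W|_\infty<t+h\}\max_k\Bigl|\sum_p\Delta_pY_{pk}\kappa(\xi_p)\Bigr|\Bigr]\\
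&\le Ch^{-1}\,\Pi_t^{1-1/L}\,L^{1/2}\beta\Delta .
\end{align*}
Distinguishing whether $\Pi_t\ge e^{-L}$ shows that $\Pi_t^{1-1/L}\le e(\Pi_t+e^{-L})$. Therefore
\[
L^{1/2}\Delta+L\max_p\Delta_p\le CA^{-1}(\Pi_t+\gamma).
\]
By (C) and \eqref{eq:shell}, $\Theta\le CA^{-1}(\gamma+\Theta)$. Choosing $A$ to be a large absolute constant gives $\Theta\le\gamma$.

With \eqref{eq:shell} and (B), it follows that $\|\Gamma^*(t)-\Gamma(t)\|_L\le C\gamma$ for every $t$. We may assume $\gamma<1$. Since $\Gamma$ is continuous, there are points $t_l$ with $\Gamma(t_l)=l\gamma$ for the integers $1\le l<1/\gamma$. There are at most $e^L$ of them. By monotonicity, $d_K(\Gamma^*,\Gamma)\le\gamma+\max_l|\Gamma^*(t_l)-\Gamma(t_l)|$, and \eqref{eq:max} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Almost surely there are no ties, so $n\widehat F(\widehat Q(\tau))=\lceil n\tau\rceil$. The number of observations in the left-open, right-closed interval between $\tau$ and $\widehat Q(\tau)$ is thus
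\begin{equation}\label{eq:count}
\bigl|\lceil n\tau\rceil-n\widehat F(\tau)\bigr|\le|S(\tau)|+1 .
\end{equation}
When $N_j$ increases from $N$ to $N+1$, the function $D$ changes by $(m_j-2N-1)/(m_j-1)\in[-1,1]$. Hence, on $\mathcal E$ and for all $\tau\in[a,b]$,
\[
|n\widehat V(\tau)-\sigma^2(\tau)|\le|S(\tau)|+1+|D(\tau)-\sigma^2(\tau)|\le CL^{1/2}\sigma(\tau).
\]
Divide by $\sigma^2(\tau)$ and recall that $P(\mathcal E^c)\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By the preceding proof and Lemma~\ref{lem:grid}, on $\mathcal E$ we have $\widehat V>0$ on $[a,b]$ and
\begin{equation}\label{eq:stud}
\sup_{a\le\tau\le b}|T(\tau)-S(\tau)/\sigma(\tau)|\le C\epsilon .
\end{equation}
So on $\mathcal E$, and uniformly on $[a,b]$, $T(\tau)$ is within $C\epsilon$ of $(S/\sigma)(\tau^-)$, and $\mathbb G_n(\tau)$ is within $C\epsilon$ of $(G/\sigma)(\tau^-)$. Up to $\mathcal E^c$, each event in the theorem therefore lies between the events that the corresponding grid vector belongs to $[s+C\epsilon,t-C\epsilon]^{\mathcal X_0}$ and to $[s-C\epsilon,t+C\epsilon]^{\mathcal X_0}$.

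The vector $(S(x)/\sigma(x))_{x\in\mathcal X_0}$ satisfies (A) with $\beta=v^{-1/2}$ and $d\le2e^L$. Its Gaussian counterpart is $(G(x)/\sigma(x))_{x\in\mathcal X_0}$. By (A) and (B), the difference of the two probabilities is at most
\[
C\bigl(v^{-1/2}L^{3/2}+\epsilon L^{1/2}+e^{-L}\bigr)\le C\delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Let $\Gamma$ be the distribution function of $\max_{\mathcal X_0}|G/\sigma|$. It is $CL^{1/2}$-Lipschitz by (B), and the preceding proof shows that $d_K(H_n,\Gamma)\le C\delta$. Write $P^*$ for probability given the data, put $Z^*=S^*/\sigma$, and let $\Gamma^*$ be the $P^*$-distribution function of $M_0=\max_{\mathcal X_0}|Z^*|$.

For a fixed pairing, the vectors
\[
Y_p=\Bigl(\omega_p\bigl(\one\{X_{p'}\le x\}-\one\{X_{p''}\le x\}\bigr)/\sigma(x)\Bigr)_{x\in\mathcal X_0}
\]
are independent and bounded by $\beta=(2/v)^{1/2}$. The numbers $2\omega_p^2$ sum to $m_j$ in group $j$, so $\sum_pEY_pY_p^\top$ is the covariance matrix of $G/\sigma$ on $\mathcal X_0$. Lemma~\ref{lem:mult} and averaging over the pairings give
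\begin{equation}\label{eq:gridboot}
\|d_K(\Gamma^*,\Gamma)\|_L\le C\delta .
\end{equation}

\emph{The end points.} For $x\in\{a,b\}$, let $J_x$ be the closed interval between $x$ and $\widehat Q(x)$. Put $u=C_1L^{1/2}\sigma(x)/n$ with a large absolute constant $C_1$. As $\delta$ is small, $u\le V(x)/2$. On $\mathcal E$ we then have $|S(x\pm u)|<nu$, so $\widehat F(x-u)<x<\widehat F(x+u)$ and $J_x\subset[x-u,x+u]\subset I$. On this interval $|\sigma^2/\sigma^2(x)-1|\le C(L/v)^{1/2}$. Consequently, on $\mathcal E$,
\[
\sup_{z\in J_x}|Z^*(z)-Z^*(x)|\le O_x+C\epsilon,\qquad\text{where }
O_x=\sup_{z\in J_x}\frac{|S^*(z)-S^*(x)|}{\sigma(x)} .
\]

Let $M_1$ and $M_2$ be the suprema of $|Z^*|$ over $[a,b]$ and over $[\widehat Q(a),\widehat Q(b)]$. The functions $S^*$ and $D$ are constant between order statistics, so $M^*$ is the supremum of $|S^*|/D^{1/2}$ over the second interval. By Lemma~\ref{lem:grid},
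\begin{equation}\label{eq:chain}
|M_0-M_1|+|M_2-M^*|\le C\epsilon\quad\text{on }\mathcal E.
\end{equation}
The two intervals differ only within $J_a\cup J_b$, and each of them meets both $J_a$ and $J_b$. Suppose that exactly one of $M_1$ and $M_2$ is at most $t$. Then, on $J_a$ or on $J_b$, the function $|Z^*|$ takes a value above $t$ and a value not above $t$. On $\mathcal E$ this implies
\begin{equation}\label{eq:near}
\bigl||Z^*(x)|-t\bigr|\le O_x+C\epsilon\quad\text{for $x=a$ or $x=b$.}
\end{equation}

To bound the probability of \eqref{eq:near}, condition on the data and the pairing, and put $\nu_x=|S(x)|+1$. By \eqref{eq:count}, $O_x$ involves the multipliers of at most $\nu_x$ pairs. Doob's inequality, applied separately to the first and to the second members of these pairs, bounds the conditional mean of $O_x$ by $C\nu_x^{1/2}/\sigma(x)$.

The remaining pairs contribute to $Z^*(x)$ an independent log-concave variable with variance at least $\{D^*(x)-3\nu_x/2\}/\sigma^2(x)$. This quantity is determined by the data and the pairing, and on $\mathcal E$ it is at least $1/4$. A log-concave density is bounded by the reciprocal of its standard deviation, here by $2$. Integrating first over the remaining multipliers, we see that \eqref{eq:near} and $\mathcal E$ hold together with conditional probability at most $C\sum_{x\in\{a,b\}}\{\nu_x^{1/2}/\sigma(x)+\epsilon\}$, for every $t$. With \eqref{eq:chain} and the Lipschitz bound for $\Gamma$, this gives
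\begin{equation}\label{eq:final}
d_K(\widehat H,\Gamma)\le d_K(\Gamma^*,\Gamma)+C\delta+CP^*(\mathcal E^c)+C\sum_{x\in\{a,b\}}\frac{\nu_x^{1/2}}{\sigma(x)} .
\end{equation}
Since $E\nu_x^{1/2}\le\{\sigma(x)+1\}^{1/2}$, taking expectations and using \eqref{eq:gridboot} proves \eqref{eq:risk}.

\emph{Coverage.} Markov's inequality gives $P^*(\mathcal E^c)\le\delta$ except with probability $C\delta$, and $\nu_x\le CL^{1/2}\sigma(x)$ on $\mathcal E$. By \eqref{eq:gridboot} and \eqref{eq:final}, except with probability $C\delta$,
\[
d_K(\widehat H,\Gamma)\le\eta:=C\{\delta+(L/v)^{1/4}\},\qquad\text{and so}\qquad|\Gamma(\widehat c(\alpha))-(1-\alpha)|\le\eta .
\]
On the original scale too, $\widehat Q(u)\le x$ if and only if $u\le\widehat F(x)$. When $\widehat V(\tau)>0$, the relation $\bar Q_n(\tau)\in\mathcal B_\alpha(\tau)$ is therefore equivalent to $-\widehat c(\alpha)\le T(\tau)<\widehat c(\alpha)$. Outside an event of probability $C\delta$, the coverage event thus contains $\{\Gamma(M)<1-\alpha-\eta\}$ and is contained in $\{\Gamma(M)\le1-\alpha+\eta\}$. As $\Gamma$ is continuous and $d_K(H_n,\Gamma)\le C\delta$, we obtain \eqref{eq:cover}.

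\emph{Width.} Repeat the proof of Lemma~\ref{lem:grid} for $U=G$, with grid spacing $1$ in place of $1/v$ and with $q=2+\log(1+\Lambda)$ in place of $L$. This gives $E\sup_{[a,b]}|\mathbb G_n|\le C\log^{1/2}(2+\Lambda)$. Under Assumption~\ref{ass:var}, $1-\Gamma(\widehat c(\alpha))\ge\alpha/2$ with probability tending to one. Markov's inequality then yields $\widehat c(\alpha)\le C\alpha^{-1}\log^{1/2}(2+\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from \eqref{eq:risk} and $L_n\le\log(3n)$. For the lower bound we return to the original scale, on which
\[
T(\tau)=S(\bar Q_n(\tau))/D(\widehat Q(\tau))^{1/2}.
\]
From now on $v$ is the parameter of the class, constants may depend on $m,a,b$, and $n$ is large. Put $\ell=\log n$, and let $r$ be the smallest multiple of $m$ with $r\ge5v$. It suffices to prove a lower bound of order $v^{-1/4}$ for $v\ge\ell^6$, and one of order $\min\{1,(\ell^3/v)^{1/2}\}$ for $v\le\ell^6$.

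\medskip
\emph{Case 1: $\ell^6\le v\le cn$.} Take $c$ so small that $r\le n\min(a,1-b)/2$, and let $s$ be the smallest multiple of $m$ with $s\ge r^{1/2}$. Give $r$ observations the law
\[
\theta\operatorname{Unif}(-1,0)+(1-\theta)\operatorname{Unif}(n,n+1).
\]
Distribute the other $n-r$ over consecutive intervals $(0,1),(1,2),\dots$, each observation being uniform on its interval. Every interval receives one group, except for one interval $J$, which receives $s$ observations. Let $n'$ count those of the $n-r$ observations that lie in $J$ or to its left, and place $J$ so that $na-m<r/2+n'\le na$. We compare
\[
\theta_0=1/2\qquad\text{and}\qquad\theta_1=1/2+(s+m)/r .
\]
The set $\bar Q_n([a,b])$ lies in $[0,n]$. It misses $J$ under $\theta_0$. Under $\theta_1$ it contains $J$ as well as points outside $J$.

On $[0,n]$ we have $\sigma^2=(r/4)\{1+O(r^{-1/2})\}$, so both models belong to $\mathcal P_n(v)$. There we can write $S(x)=r^{1/2}\zeta/2+S'(x)$, where the first term comes from the $r$ mixed observations and does not depend on $x$. By the Berry--Esseen theorem, the distribution function of $\zeta$ is within $O(r^{-1/2})$ of the standard normal one, $\Phi$. The process $S'$ is independent of $\zeta$, and $|S'|\le m$ outside $J$. By \eqref{eq:stud}, $M$ differs from the supremum of $|S/\sigma|$ over $\bar Q_n([a,b])$ by $O(\ell/r^{1/2})=O(r^{-1/3})$, except with probability $O(1/r)$. Under $\theta_0$ it follows that
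\[
H_n(1)=2\Phi(1)-1+O(r^{-1/3}).
\]

Under $\theta_1$, the value of $S'$ at the midpoint of $J$ is a centered binomial$(s,1/2)$ variable. It exceeds $s^{1/2}/2$ with probability at least $1/10$. Apart from the exceptional event, $M\le1$ forces $|\zeta|\le1+O(r^{-1/3})$. When the binomial exceedance occurs, it also forces $\zeta\le1-r^{-1/4}+O(r^{-1/3})$. Hence, for some constant $c'>0$,
\[
H_n(1)\le2\Phi(1)-1-c'r^{-1/4}.
\]
The Kullback--Leibler divergence of the second model from the first is at most $4r(\theta_1-\theta_0)^2\le5$. Le Cam's two-point inequality gives a lower bound of order $v^{-1/4}$.

\medskip
\emph{Case 2: $v\le\ell^6$.} The class shrinks as $v$ grows, so we may assume $v\ge\ell^2$. We construct two priors on $\mathcal P_n(v)$ that give the same law to the data but different laws to $M$. All estimates below are uniform in $v$ and in an integer $1\le K\le n^{1/10}$, which is chosen at the end.

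\emph{Coarse observations.} These supply the variance. Divide $[a,b]$ into equal cells $J_1,\dots,J_K$, and add adjacent cells $J_0$ and $J_{K+1}$ of the same length. For each $l=0,\dots,K+1$, take a sample of $r$ observations that are uniform on the interval concentric with $J_l$ and three times as long. This uses at most $n^{1/9}$ observations. Let $S_c$ and $D_c$ be their contributions to $S$ and $D$.

At most three samples contribute at any point, and on $\bigcup_lJ_l$ the variance of $S_c$ lies in $[2r/9,3r/4]$. Apply Lemma~\ref{lem:osc} with $q=\ell$ to one sample, viewed as a data set of size $r$. Except with probability $2/n$, its contributions to $S$ and to $D-\sigma^2$ are at most $C(r\ell)^{1/2}$ in absolute value everywhere. Furthermore, the probability that some two coarse observations are within $n^{-1/2}$ of each other is $O(n^{2/9+1/10-1/2})$. So, except with probability $n^{-1/6}$,
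\begin{equation}\label{eq:coarse}
\begin{gathered}
|S_c|\le C(r\ell)^{1/2}\quad\text{and}\quad r/9\le D_c\le r\quad\text{on }\textstyle\bigcup_lJ_l,\\
\text{$S_c$ and $D_c$ vary by at most $2$ on intervals of length $n^{-1/2}$.}
\end{gathered}
\end{equation}

\emph{Fine observations.} Let $\mu_1$ be the uniform law on $[0,1]$, and $\mu_0$ its $m$-point Gauss--Legendre quadrature rule. These probability measures share their first $m$ moments, and $\mu_0$ is supported in $[2\eta,1-2\eta]$ for some $\eta=\eta(m)>0$. Let $k$ be the largest integer such that
\[
\{\eta^{m+1}/(m+1)\}^k\ge n^{-1/4},
\]
so that $k\asymp\ell$. Collect the remaining groups into sets of $k$, and make the fewer than $k$ groups left over uniform on $(5,6)$. Divide $[0,1]$ into equal blocks, one for each set, and each block into $2k$ equal slots. The $j$th group of a block has the law
\[
\theta\operatorname{Unif}(\text{slot }j)+(1-\theta)\operatorname{Unif}(\text{slot }k+j),
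\]
with its own parameter $\theta$. Under prior $i\in\{0,1\}$, these parameters are drawn independently from $\mu_i$. The joint law of one group is a polynomial of degree $m$ in $\theta$. Hence the data have exactly the same marginal law under both priors.

Each block contains exactly $mk$ fine observations. For all parameter values, $\bar F_n(x)$ and $\widehat F(x)$ therefore equal $x+O(n^{-8/9})$ on $[0,1]$, and $\bar Q_n(\tau)$ and $\widehat Q(\tau)$ equal $\tau+O(n^{-8/9})$ on $[a,b]$. In particular $\bar Q_n([a,b])\subset\bigcup_lJ_l$, so $v_n\ge2r/9\ge v$ and the priors live on $\mathcal P_n(v)$.

Let $S_f$ be the contribution of the fine observations to $S$. Only one block contributes at any point, so $|S_f|$ and the fine contribution to $D$ are at most $mk$. Put
\[
\lambda=\frac{\eta mk}{3r^{1/2}}\asymp\frac{\ell}{v^{1/2}} .
\]
Since $r^{-1/2}+\ell^{3/2}/r=o(\lambda)$, on the event \eqref{eq:coarse} we have, uniformly on $[a,b]$,
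\begin{equation}\label{eq:expand}
T(\tau)=\frac{S_c(\tau)+S_f(\bar Q_n(\tau))+O(1)}{\{D_c(\tau)+O(\ell)\}^{1/2}}
=\frac{S_c(\tau)+S_f(\bar Q_n(\tau))}{D_c(\tau)^{1/2}}+o(\lambda).
\end{equation}

\emph{Separation of the priors.} Define, from the coarse observations alone,
\[
R_l=\sup_{x\in J_l}\frac{|S_c(x)|+(1-2\eta)mk}{\max\{D_c(x),r/9\}^{1/2}},\qquad R=\max_{1\le l\le K}R_l .
\]
At any point, the distribution function of every fine group but at most one takes a value in $\{0,\theta,1\}$. Under prior $0$ this gives $|S_f|\le(1-2\eta)mk+m$, and \eqref{eq:expand} yields $M\le R+\lambda$.

Under prior $1$, call a block high if all its parameters are at most $\eta$ and all its fine observations fall in its left half. Call it low if all its parameters are at least $1-\eta$ and all its fine observations fall in its right half. At the midpoint of a high block $S_f\ge(1-\eta)mk$, and at that of a low block $S_f\le-(1-\eta)mk$. The blocks are independent, and by the choice of $k$ each type has probability at least $n^{-1/4}$. A subinterval of $[0,1]$ of length $n^{-1/2}$ contains at least $n^{1/3}$ blocks. Except with probability $2n\exp(-n^{1/12})$, every such subinterval contains both types.

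Given $x\in[a,b]$, we can then choose a high or a low block, according to the sign of $S_c(x)$, with midpoint $z\in[a+n^{-1/2},b-n^{-1/2}]$ and $|z-x|\le2n^{-1/2}$. The level $\tau=\bar F_n(z)$ lies in $[a,b]$ and within $3n^{-1/2}$ of $x$. Also $S_f(\bar Q_n(\tau))=S_f(z)$ almost surely, because $(\bar Q_n(\tau),z]$ carries no mass. By \eqref{eq:coarse} and \eqref{eq:expand},
\[
M\ge\sup_{a\le x\le b}\frac{|S_c(x)|+(1-\eta)mk}{D_c(x)^{1/2}}-o(\lambda)\ge R+3\lambda-o(\lambda)\ge R+2\lambda .
\]
Let $\bar H_i$ be the mean of $H_n$ under prior $i$. We have shown that, for all $t$,
\begin{equation}\label{eq:sep}
\bar H_0(t+2\lambda)-\bar H_1(t+2\lambda)\ge P(t<R\le t+\lambda)-3n^{-1/6}.
\end{equation}
Any estimator $\widetilde H(t+2\lambda)$ has the same mean under the two priors. Its maximal risk is therefore at least half the left side of \eqref{eq:sep}.

\emph{Choice of $K$.} It remains to make $R$ concentrate. The $R_l$ have a common law, which by rescaling does not depend on $K$, and $R_1,R_4,R_7,\dots$ are independent. Put $\psi(t)=P(R_1>t)$. Then $\psi(0)=1$, and the bound for single samples gives $\psi(C_2\ell^{1/2})\le6/n$ for some constant $C_2$.

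Fix $A\ge10$, and set $N=\lfloor\ell/(40\log A)\rfloor$ and $u=C_2\ell^{1/2}/N=O(\ell^{-1/2})$. Since $A^{-2N}\ge n^{-1/20}>6/n$, there is a first integer $0\le j<N$ with $\psi((j+1)u)\le A^{-2}\psi(ju)$. For $t_0=ju$ we have $\psi(t_0)\ge n^{-1/20}$. Take $K=\lceil A/\psi(t_0)\rceil\le n^{1/10}$. Then
\[
P(R\le t_0)\le\{1-\psi(t_0)\}^{K/3}\le e^{-A/3},\qquad P(R>t_0+u)\le K\psi(t_0+u)\le2/A .
\]
For $A=10$, the variable $R$ lies in $(t_0,t_0+u]$ with probability at least $3/4$. Cover this interval by $\lceil u/\lambda\rceil$ intervals of the form $(t,t+\lambda]$. For one of them,
\[
P(t<R\le t+\lambda)\ge\frac{3}{4\lceil u/\lambda\rceil}\ge c'\min\{1,(\ell^3/v)^{1/2}\}.
\]
As $v\le\ell^6$, this dominates $n^{-1/6}$, and \eqref{eq:sep} gives the required lower bound.

Finally, let $v=o(\ell^3)$. For every fixed $A$ we eventually have $u\le\lambda$. Put $t_1=t_0+2\lambda$. By \eqref{eq:sep}, both $1-\bar H_0(t_1)$ and $\bar H_1(t_1)$ are at most $\varepsilon=2/A+e^{-A/3}+3n^{-1/6}$. For a critical value $\widetilde c$, the probability $\pi=P(\widetilde c\ge t_1)$ is the same under both priors. By monotonicity of $H_n$, the mean of $|H_n(\widetilde c)-(1-\alpha)|$ is at least $\alpha\pi-\varepsilon$ under prior $0$, and at least $(1-\alpha)(1-\pi)-\varepsilon$ under prior $1$. The larger of these is at least $\alpha(1-\alpha)-\varepsilon$. Letting $n\to\infty$ and then $A\to\infty$ proves \eqref{eq:crit}.
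\end{proof}

\end{document}
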